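# Robust Learning with Uncertain Perturbation Sets: No Boosting and No Characterizing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner often knows only a class of perturbation types that contains the adversary's. Lechner, Pathak and Urner introduced this model and asked for a dimension that characterizes learnability in it. We show that no such dimension exists, even for linear classifiers in the plane. Our main result is that weak learnability does not imply strong learnability. For every $\epsilon>0$ there is a perturbation class for which robust loss $\epsilon$ is achievable on all realizable distributions, while some smaller positive loss is unachievable with any sample size, even with abstention. As a consequence, learnable classes can have arbitrarily slow rates. We characterize realizable learning, with and without abstention, by a scale-sensitive family of dimensions, and show that with a perfect attack oracle even such a family cannot exist.

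## 1 Introduction

In binary classification, a single number determines learnability at every accuracy. Boosting explains why: a learner that reaches a fixed small error on all realizable distributions can be turned into one that reaches every error [Schapire, 1990]. Adversarially robust learning with a known perturbation type behaves in the same way. It admits boosting and is characterized by one dimension [Montasser et al., 2019, 2022].

Lechner et al. [2023] proposed a model that asks for less prior knowledge. The learner is given a hypothesis class $\mathcal H$ and a class $\mathcal U$ of perturbation types, and is evaluated against an unknown $u\in\mathcal U$. They gave sufficient conditions for learning from samples alone, with abstention, and with a perfect attack oracle. They closed by asking for a dimension that characterizes these settings.

We answer this question negatively for realizable learning in all three settings, and for agnostic learning with the oracle. For learners that see only samples, the cause is a failure of boosting. A learner that does not know $u$ cannot tell on which training examples it is robust, so it cannot run the usual boosting algorithms. We prove that no other method can replace them: the best achievable loss can converge to a limit that is positive and as small as we please.

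The difficulty is that the problem has no built-in scale. There are two labels, the loss is zero or one, and realizable distributions are closed under conditioning. If a region of small mass is hard to learn, the adversary can move all the mass onto it. We therefore need attacks that are perfectly hidden when few examples are attacked, but become detectable under *every* distribution in which many are.

### 1.1 Related work

For a known perturbation type, VC classes are robustly learnable [Montasser et al., 2019], with sample complexity linear in the VC-dimension [Montasser, 2026, Hanneke and Shaeiri, 2026]. Our lower bounds are thus due entirely to uncertainty about $u$. Montasser et al. [2022] characterize the known case through a global one-inclusion graph, which we adapt in Theorem 3. When $u$ is unrestricted and an attack oracle is available, the Littlestone dimension characterizes learnability [Montasser et al., 2021]. Our results concern the classes $\mathcal U$ between these two extremes. Ashkezari [2026] treats finite classes $\mathcal U$ in an online model.

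The requirement that a dimension have finite witnesses comes from Ben-David et al. [2019]. Lechner and Ben-David [2024] ruled out dimensions for distribution learning and several other tasks, and we use their diagonal argument to deduce Theorem 2 from Theorem 1. Their hard distributions have a mixture component of prescribed small weight. Hanneke et al. [2026] rule out scale-free and scale-sensitive dimensions for learning with multiple correct answers, where small errors arise from guessing among many labels. Neither source of a small scale is available in distribution-free binary classification.

Our proofs use three standard tools: leave-one-out analysis [Haussler et al., 1994], additive secret sharing, and substitution arguments for exchangeable arrays (see Kallenberg [2005]).

### 1.2 Overview of results

Section 2 fixes the model and says what we mean by a dimension.

Section 3 contains the main result, that weak learning cannot be boosted (Theorem 1). Its upper bound does not use abstention, and its lower bound allows it. We deduce that rates can be arbitrarily slow and that no dimension characterizes either setting (Theorem 2).

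Section 4 allows a family of dimensions. One such family determines the realizable sample complexity of every pair $(\mathcal H,\mathcal U)$, up to constant factors in the sample size and the accuracy (Theorem 3). With a perfect attack oracle, no countable family determines learnability (Theorem 4). Proofs not given in the main body are in the appendix.

## 2 Setup

We follow the model of Lechner et al. [2023]. A *predictor* is a map $f:\mathcal X\to\{0,1,\star\}$, where $\star$ means abstention, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A *perturbation type* is a map $u:\mathcal X\to2^{\mathcal X}$ with $x\in u(x)$. The adversarial loss and the adversarial abstention loss are

$$\ell^u(f,x,y)=\mathbb 1[\exists z\in u(x): f(z)\ne y],$$
$$\ell^{u,\mathrm{abst}}(f,x,y)=\mathbb 1[f(x)\neq y\ \text{ or }\ \exists z\in u(x): f(z)=1-y].$$

Their expectations under a distribution $P$ are $\mathcal L^u_P(f)$ and $\mathcal L_P^{u,\mathrm{abst}}(f)$. We call $P$ *$u$-realizable* if $\inf_{h\in\mathcal H}\mathcal L^u_P(h)=0$. A sample is $u$-realizable if some $h\in\mathcal H$ has zero adversarial loss on it. Samples from a $u$-realizable distribution are almost surely $u$-realizable.

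**Learnability and rates** A learner $\mathcal A$ is a function from samples to predictors. With $\mathcal H$ fixed, let

$$\mathrm{err}_m(\mathcal U)=\inf_{\mathcal A}\ \sup_{u\in\mathcal U}\ \sup_{P\ u\text{-realizable}}\ \mathbb E_{S\sim P^m}\,\mathcal L_P^u(\mathcal A(S)).$$

Define $\mathrm{err}^{\mathrm{abst}}_m(\mathcal U)\le \mathrm{err}_m(\mathcal U)$ in the same way from the abstention loss. By Markov's inequality, realizable PAC learnability without or with abstention is equivalent to the corresponding sequence tending to zero.

A *leave-one-out error* on a sample $S$ is a position $i$ at which $\mathcal A(S_{-i})$ has loss one. If there are at most $M$ such errors on every realizable sample of size $m+1$, then exchangeability bounds the expected loss by $M/(m+1)$.

**Attack oracles** On a query $(f,x)$ with $f$ non-abstaining, a *perfect attack oracle* for $u$ returns some $z\in u(x)$ with $f(z)\ne f(x)$, or reports that there is none. A learner with oracle access must succeed for every such oracle.

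**Dimensions** We require only that a large value be certified by finitely many perturbation types.

**Definition 1** (Dimension). *Fix $\mathcal H$. A* dimension *is a map $\dim$ from perturbation classes to $\{0,1,\dots,\infty\}$ with the following property. Whenever $\dim(\mathcal U)\ge d$ for an integer $d$, there is a finite $\mathcal U_0\subseteq\mathcal U$ such that $\dim(\mathcal U')\ge d$ for all $\mathcal U'\supseteq\mathcal U_0$.*

This covers parameters defined by finite shattered sets, trees or one-inclusion graphs. The dependence on $\mathcal H$ is unrestricted.

## 3 Learning weakly but not strongly

In this section, $\mathcal H$ is the class of linear classifiers on $\mathcal X=\mathbb R^2$, and $c_k=2^{-k}(k!)^{-2}$.

**Theorem 1.** *There are countable perturbation classes $\mathcal U_1\supseteq\mathcal U_2\supseteq\cdots$ such that, for every $k$,*

$$\limsup_{m\to\infty}\mathrm{err}_m(\mathcal U_k)\le \frac{18}{\sqrt k}\qquad\text{and}\qquad \mathrm{err}^{\mathrm{abst}}_m(\mathcal U_k)\ge \frac{c_k}4\ \text{ for all }m.$$

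The lower bound also holds for randomized learners. The proof applies unchanged to the countable domain $\mathbb Q^2$, and to a subclass of $\mathcal H$ with VC-dimension one.

### 3.1 Configurations

We first describe the construction abstractly. *Sources* will be positive examples and *clean vertices* will be negative examples. An *active* source $a$ can be perturbed into an *attack vertex* $z_a$. The learner must tell attack vertices from clean ones without seeing their sources. We write $Y+v$ for $Y\cup\{v\}$ and $Y-v$ for $Y\setminus\{v\}$.

**Definition 2** (Diagram). *A* diagram *on a set $A$ of sources and a set $V$ of vertices consists of the following* entries.

- *For each finite $E\subseteq V$ with $|E|\ge2$, either a* head *$\mathrm{hd}(E)\in E$ or the value "no head".*
- *For each $v\in V$, $a\in A$ and finite $Y\subseteq V-v$, a bit stating whether $v$* claims *$(a,Y)$.*

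*A vertex $v\notin Y$* yields to *$Y$ if $Y=\emptyset$ or $\mathrm{hd}(Y+v)\in Y$.*

**Definition 3** (Configuration). *A* $k$-configuration *consists of a set $Z\subseteq A$ of active sources and a diagram with sources $A$ and vertices $X\sqcup\{z_a:a\in A\}$. For all $a,b\in Z$, possibly equal, and all $Y\subseteq X$ with $|Y|<k$, it satisfies:*

- **(R1)** *If $x\in X\setminus Y$ claims $(a,Y)$, then $\mathrm{hd}(Y+x+z_a)=z_a$.*
- **(R2)** *If $z_a$ yields to $Y$, then $z_b$ claims $(a,Y)$.*

The intuition is as follows. Suppose that a fraction $p$ of the sources have attacks that resemble clean vertices. By (R2) these attacks make many claims, so the clean vertices they resemble do too. By (R1) the attacks then head many sets, and so do those clean vertices. A set of size $j+1$ with a head has $j$ other members, so these vertices, and hence the attacks, yield $j$ times as often as they head. Rule (R2) now produces claims about larger sets.

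Round $j$ of this argument gains a factor $j$ and loses a fixed power of $p$. After $k$ rounds we obtain a probability of at least $k!\,p^{O(k)}$, so $p$ must be small. The next two lemmas make this precise and show that a small $p$ is possible.

**Lemma 1** (Frequent attacks are detectable). *For every $k$ there are an integer $n$ and a $[0,1]$-valued function $\psi$ of diagrams on $n$ ordered sources and $n+1$ ordered vertices with the following property.*

*Take any finite $k$-configuration with $|A|,|X|>n$. Independently draw uniform tuples $(a_0,\dots,a_n)$ of distinct sources and $(x_0,\dots,x_n)$ of distinct clean vertices. Write $\psi(v)$ for the value of $\psi$ on the diagram induced on $(a_1,\dots,a_n;x_1,\dots,x_n,v)$. Then*

$$\mathbb E[\psi(x_0)]+\mathbb E\big[\mathbb 1[a_0\in Z]\,(1-\psi(z_{a_0}))\big]\le 9/\sqrt k. \tag{1}$$

**Lemma 2** (Rare attacks can be hidden). *For all $k$ and all finite $A,X$ there is a random $k$-configuration with the following property for every $a\in A$ and $x\in X$. The source $a$ is active with probability $c_k$. Conditionally on this event, the diagram induced on $(A-a,\ X-x+z_a)$, with $z_a$ renamed $x$, has the unconditional law of the diagram induced on $(A-a,\ X)$.*

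The proofs are in Appendices A.1 and A.2.

### 3.2 From configurations to perturbation types

For $t\ge1$, let $B_t$ be the set of points $(s,s^2)$ with $s$ rational and $\frac1{2t+1}\le s\le\frac1{2t}$. Let $h_t\in\mathcal H$ indicate the closed halfplane below the line through the two ends of this arc. Put

$$B_0=\{(0,-2),(0,-3),\dots\},\qquad \oplus=(0,-1),\qquad \ominus=(0,1).$$

Then $h_t$ is $1$ on $B_0\cup B_t\cup\{\oplus\}$. It is $0$ on $\ominus$ and on every other block $B_{t'}$.

We encode diagrams in these points so that a set of points reveals only the entries among its own members. For each $N$, fix $N$ *source slots* and $2N$ *vertex slots*. Identify the possible values of each entry of a diagram on these slots with a finite cyclic group. An *$N$-card* consists of the number $N$, a slot, and one group element (a *share*) for every entry involving that slot. Any $N$-cards in distinct slots define a diagram on those slots, in which each entry is the sum of its shares.

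Fix a bijection between $B_0$ and the set of all source cards, over all $N$. For each $t\ge 1$, fix a bijection between $B_t$ and the set of all vertex cards.

**Definition 4** (Deal). *A* $(k,N)$-deal *consists of points $a_1,\dots,a_N\in B_0$, points $x_1,\dots,x_N,z_1,\dots,z_N\in B_1\cup\dots\cup B_{N+1}$, and a set $Z\subseteq\{a_1,\dots,a_N\}$, such that:*

- *the points carry $N$-cards in $3N$ distinct slots;*
- *their diagram, with $z_{a_i}=z_i$ and active set $Z$, is a $k$-configuration;*
- *some block $B_t$ contains every $z_i$ and no $x_i$.*

A deal defines a graph on $\mathcal X$. Join each $a_i$ to $\oplus$, each $x_i$ to $\ominus$, and each active $a_i$ to $z_i$. Also join any two points outside $\{a_1,x_1,\dots,a_N,x_N\}$. Let $u(v)$ consist of $v$ and its neighbors, so that $u(v)$ is a unit ball of the graph metric.

Let $\mathcal U_{k,N}$ be the finite class of types obtained from $(k,N)$-deals, and set $\mathcal U_k=\bigcup_N\mathcal U_{k,N}$. Note that $\mathcal U_{k+1,N}\subseteq\mathcal U_{k,N}$.

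**Observation 1.** *For the type $u$ of a deal, the examples $(a_i,1),(x_i,0)$, $i\le N$, are jointly $u$-realizable. Conversely, a $u$-realizable sample containing both labels consists of points $a_i$, all with one label, and points $x_i$, all with the other.*

*Proof.* The first claim is witnessed by $h_t$. For the second, the realizing halfplane $h$ is nonconstant, so it is nonconstant on every cofinite set. This excludes all points other than the $a_i$ and $x_i$. These must have labels $h(\oplus)$ and $h(\ominus)$, respectively. $\square$

### 3.3 Learning with the standard adversarial loss

*Proof of the upper bound in Theorem 1.* Take $n$ and $\psi$ from Lemma 1. If all training labels agree, the learner outputs that constant. Otherwise Observation 1 applies, and the cards reveal $N$. We describe the case in which the sources have label $1$. The other case is symmetric.

Let $A'$ consist of the source examples, with repetitions counted as different sources, together with $n+1$ blank sources. Let $X'$ consist of the distinct vertex examples, together with $n+1$ blank vertices. Every entry involving a blank is "no head" or "no claim".

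Consider a point $v$ carrying a vertex $N$-card whose slot does not occur in the sample. The cards determine a diagram on $(A',X'+v)$. Let $\bar\psi(v)$ be the average of $\psi(v)$ over all pairs of $n$-tuples of distinct elements of $A'$ and of $X'$. The learner predicts $\mathbb 1[\bar\psi(v)\ge1/2]$ on such points. It predicts $1$ on $B_0\cup\{\oplus\}$, and $0$ everywhere else.

We count leave-one-out errors on a realizable sample $S$ of size $m+1\geq 2$. If $S$ has one label, there are none. Otherwise, set aside the at most two positions whose removal leaves one label.

Form $A^*$ and $X^*$ from all of $S$ as above. With the corresponding attack vertices, they form a $k$-configuration. Indeed, (R1) and (R2) are preserved by taking subsets and by duplicating a source together with its attack vertex; entries involving two attack vertices play no role. They are also preserved by adding blank clean vertices, and inactive blank sources with blank attack vertices.

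Apply Lemma 1 to this configuration.

- A held-out vertex $x$ causes an error only if it occurs once in $S$ and $\bar\psi(x)\ge1/2$. In that case $\bar\psi(x)=\mathbb E[\psi(x_0)\mid x_0=x]$.
- A held-out source $a$ causes an error only if it is active and $\bar\psi(z_a)<1/2$. Here $\bar\psi(z_a)=\mathbb E[\psi(z_{a_0})\mid a_0=a]$.

By (1) and Markov's inequality, the number of errors is at most

$$2+\frac{18}{\sqrt k}\,(|A^*|+|X^*|)\le 2+\frac{18}{\sqrt k}\,(m+2n+3).$$

Since $n$ depends only on $k$, dividing by $m+1$ gives the bound. $\square$

### 3.4 Learning with the adversarial abstention loss

*Proof of the lower bound in Theorem 1.* We show that

$$\mathrm{err}_m^{\mathrm{abst}}(\mathcal U_{k,N})\ge c_k/4\qquad\text{whenever }N\ge2m. \tag{2}$$

Draw the configuration of Lemma 2 with $|A|=|X|=N$, and turn it into a deal as follows. Put $a_i$ in source slot $i$, and assign the $2N$ vertices to vertex slots by a uniform bijection. By an independent uniform bijection, assign the blocks $B_1,\dots,B_{N+1}$ to the $N+1$ objects $x_1,\dots,x_N,\{z_1,\dots,z_N\}$. Finally, split each entry independently into shares, uniformly subject to their sum.

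Fix $i$, and let $W$ be the list of points $(a_j,x_j)_{j\ne i}$. We claim that

$$\text{the law of }(W,z_i)\text{ given }a_i\in Z\text{ equals the law of }(W,x_i). \tag{3}$$

In both lists, the slots and blocks of the $N$ vertices are uniform injections, independent of the configuration. Condition on these and on the configuration. If an entry involves only members of the list, its shares are uniform subject to their sum. Otherwise, those of its shares that appear in the list are independent and uniform. So the law of either list depends on the configuration only through the induced diagram, and in the same way. Lemma 2 now gives (3).

Let $P$ be uniform on the $2N$ examples $(a_i,1),(x_i,0)$. It is realizable by Observation 1. The indices of the training examples are independent of the deal, and they avoid $i$ with probability $(1-1/N)^m\ge1/2$. Condition on this event. The output $f$ is then a function of $W$ and independent randomness.

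Let $\pi$ be the probability that $f(x_i)=0$. The expected loss on $(x_i,0)$ is at least $1-\pi$. By (3), with probability $c_k\pi$ the source $a_i$ is active and $f(z_i)=0$, which gives a loss on $(a_i,1)$. The two expected losses sum to at least $c_k$.

Summing over $i$, the expected abstention loss is at least $N\cdot\frac1{2N}\cdot\frac12\cdot c_k=c_k/4$. Some deal attains this average. $\square$

### 3.5 Rates and dimensions

**Theorem 2.** *For linear classifiers in the plane, the following hold in the realizable case.*

1. *For every sequence $r_m\to0$ there is a class $\mathcal U$ with $\mathrm{err}_m(\mathcal U)\to0$ and $\mathrm{err}^{\mathrm{abst}}_m(\mathcal U)\ge r_m$ for all large $m$.*
2. *No dimension is finite exactly on the classes $\mathcal U$ for which $\mathcal H$ is learnable. This holds both with and without abstention.*

*Proof.* For any positive integers $N_1,N_2,\dots$, put

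$$\mathcal U^*=\bigcup_k\ \bigcup_{N\le N_k}\mathcal U_{k,N}.$$

We first show that $\mathrm{err}_m(\mathcal U^*)\to0$. Fix $K\geq 2$ and let $M=\max_{k<K}N_k$. On a sample with one label, output that constant. Otherwise, read $N$ from the cards.

If $N>M$, the true type lies in $\mathcal U_K$, and we use the learner of Section 3.3. If $N\le M$, predict the vertex label on $\ominus$ and on the vertices seen, and the source label everywhere else. This makes at most $M+2$ leave-one-out errors. Hence $\limsup_m\mathrm{err}_m(\mathcal U^*)\le18/\sqrt K$ for every $K$.

For part 1, choose $N_1<N_2<\cdots$ so that $r_m\le c_{k+1}/4$ whenever $2m>N_k$. If $N_k<2m\le N_{k+1}$, then (2) gives $\mathrm{err}_m^{\mathrm{abst}}(\mathcal U^*)\ge c_{k+1}/4\ge r_m$.

For part 2, suppose that $\dim$ characterizes either notion of learnability. Theorem 1 gives $\dim(\mathcal U_k)=\infty$ for every $k$. Choose $N_k$ so that $\bigcup_{N\le N_k}\mathcal U_{k,N}$ contains a finite witness for $\dim\ge k$. Then $\dim(\mathcal U^*)=\infty$, although $\mathcal H$ is learnable with respect to $\mathcal U^*$ in both senses. $\square$

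## 4 Beyond a single dimension

Theorem 2 leaves room for a family of dimensions, one for each accuracy. Whether such a family exists depends on the resources of the learner.

### 4.1 Learning from samples alone

Here $\mathcal H$ and $\mathcal U$ are arbitrary. We take $\mathcal X$ countable to avoid questions of measurability.

**Definition 5** (Conflict graph). *A* conflict graph of order $n$ *is a finite nonempty graph whose edges are partitioned into matchings $E_1,\dots,E_n$. Each node $p$ carries a type $u_p\in\mathcal U$ and a $u_p$-realizable sample $((x_i^p,y_i^p))_{i\le n}$, with repetitions among nodes allowed. If $pq\in E_i$, then the two samples agree outside position $i$, and*

$$y_i^p\ne y_i^q,\qquad u_p(x_i^p)\cap u_q(x_i^q)\ne\emptyset.$$

*Let $\dim_\gamma(\mathcal U)$ be the supremum of the orders $n$ of conflict graphs with average degree at least $\gamma n$, or $0$ if there are none. Define $\dim_\gamma^{\mathrm{abst}}$ by requiring in addition that the intersection contain $x_i^p$ or $x_i^q$.*

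Each of these parameters is a dimension in the sense of Definition 1.

**Theorem 3.** *For all $\mathcal H$, $\mathcal U$ and $\gamma\in(0,1)$,*

$$m\ge\dim_\gamma(\mathcal U)\ \Rightarrow\ \mathrm{err}_m(\mathcal U)\le\gamma,\qquad\quad 2m\le\dim_\gamma(\mathcal U)\ \Rightarrow\ \mathrm{err}_m(\mathcal U)\ge\gamma/4,$$

*for every $m\geq1$. The same holds for $\dim_\gamma^{\mathrm{abst}}$ and $\mathrm{err}_m^{\mathrm{abst}}$. In particular, realizable learnability is equivalent to finiteness at every scale $\gamma$.*

The proof is in Appendix A.3. By Theorem 1, no fixed scale can replace the whole family.

### 4.2 Learning with a perfect attack oracle

An oracle lets the learner observe its loss, which removes the obstacle of Section 3. A different obstacle appears: learnability is no longer determined by the countable subclasses of $\mathcal U$. Let $\mathcal H$ again be the linear classifiers on $\mathbb R^2$.

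**Theorem 4.** *There is a perturbation class $\mathcal V$ such that:*

1. *$\mathcal H$ is agnostically learnable with one oracle query with respect to every countable subclass of $\mathcal V$;*
2. *$\mathcal H$ is not learnable with respect to $\mathcal V$ with finitely many queries, even in the realizable case.*

*Hence the values of countably many dimensions cannot determine learnability with a perfect attack oracle, in the realizable or the agnostic case.*

*Proof.* We add a probe point to the threshold obstruction of Montasser et al. [2021] and Lechner et al. [2023, Observation 3]. The interval $(0,1)$ has continuum many countable subsets $Q$, so we can assign them distinct points $\mathrm{code}(Q)\in\mathbb R\times\{2\}$. Let $a=(-1,0)$, $b=(2,0)$ and $o=(0,1)$. For $t\in(0,1)$, define

$$u_t(a)=\{a\}\cup\{(s,0):0<s<t\},\qquad u_t(b)=\{b\}\cup\{(s,0):t<s<1\},$$
$$u_t(o)=\{o\}\cup\{\mathrm{code}(Q):t\notin Q\},$$

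and $u_t(x)=\{x\}$ elsewhere. Let $\mathcal V=\{u_t:0<t<1\}$.

For part 1, suppose that $t$ lies in a known countable set $Q$. Query at $o$ the indicator of $\{\mathrm{code}(Q-s):s\in Q\}$. The only valid answer is $\mathrm{code}(Q-t)$, which reveals $t$. Now use the theorem of Montasser et al. [2019]: for any known type, a VC class is agnostically robustly learnable, with a sample bound that does not depend on the type.

For part 2, consider a query $(f,x)$ and let $F=\{z:f(z)\ne f(x)\}$. There is a countable $F_0\subseteq F$ that meets every set $u_t(x)$ met by $F$:

- For $x\in\{a,b\}$, take a countable dense subset of $F\cap((0,1)\times\{0\})$.
- For $x=o$, if $F$ contains some $\mathrm{code}(Q)$, that point serves all $t\notin Q$. Add at most one point for each $t\in Q$.
- In all other cases, take $F_0=\emptyset$.

Fix an enumeration of $F_0$ for each query. Let the oracle for $u_t$ return the first element of $F_0\cap u_t(x)$, if there is one.

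The uniform distribution on $\{(a,1),(b,0)\}$ is $u_t$-realizable for every $t$. Over all $t$ and all samples from this distribution, a learner making finitely many queries has only countably many transcripts, and hence countably many outputs. A fixed predictor has loss below $1/2$ for at most one $t$. So for some $t$, every output has loss at least $1/2$.

Finally, given dimensions $\dim_1,\dim_2,\dots$, collect a finite witness for each true statement $\dim_j(\mathcal V)\ge d$. Their union $\mathcal V'$ is countable. Definition 1 implies that dimensions are monotone, so $\dim_j(\mathcal V')=\dim_j(\mathcal V)$ for all $j$. Yet $\mathcal H$ is learnable with respect to $\mathcal V'$ and not with respect to $\mathcal V$. $\square$

## 5 Conclusion

Uncertainty about the perturbation type breaks the equivalence between weak and strong learning, and abstention does not restore it. A general theory of the model must therefore depend on the scale, or restrict the perturbation class. With an attack oracle, dependence on the scale is not enough.

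Two questions remain. Our perturbation classes are built for the purpose, and it would be useful to know which geometric families admit boosting. Also, Theorems 2 and 3 concern the realizable case. We do not know whether a dimension characterizes agnostic learning from samples alone, a requirement that can already fail on three points [Lechner et al., 2023, Observation 1].

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* Put $\theta=3/\sqrt k$, and call the left side of (1) the *cost* of $\psi$. Suppose that the lemma fails for every $n$.

**Step 1: an infinite exchangeable configuration.** By conditioning on the sampled sets, it would suffice to satisfy (1) on configurations with $|A|=|X|=n+1$. There are finitely many of these, and the cost is affine in $\psi$. The minimax theorem therefore gives a distribution on them under which every $\psi$ has cost greater than $3\theta$. After a random relabeling, this distribution is invariant under permutations of the clean vertices and under permutations of the sources. Attack vertices move with their sources.

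Pass to a subsequence of $n$ along which the laws of all finite restrictions converge. Kolmogorov's extension theorem gives a random $k$-configuration on countably infinite sets, with the same invariance. In it, every test that inspects finitely many entries has cost at least $3\theta$.

Split the sources and the clean vertices each into two infinite parts. Let $T$ be the union of the first parts, and call the remaining elements *fresh*. We use two kinds of restriction.

- For a finite list $I$ of fresh elements or attack vertices of fresh sources, $D_I$ is the diagram induced on $T\cup I$. It contains no unlisted attack vertex and does not record $Z$.
- For a finite list $I$ of fresh elements, $C_I$ is the whole configuration induced on $T\cup I$. It includes the attack vertices of its sources and records which of these sources are active.

Below, $a$ and $b$ are distinct fresh sources and $x$ is a fresh clean vertex. Statements about random variables hold almost surely.

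Let $\mu_0$ be the law of $D_x$, and let $\mu_1(\cdot)=\mathbb P[a\in Z,\ D_{z_a}\in\cdot\,]$. Identifying $z_a$ with $x$ makes these measures on the same space. The cost of a test is $\int\psi\,d\mu_0+\int(1-\psi)\,d\mu_1$. Its infimum over measurable tests is the mass of the minimum measure $\mu_0\wedge\mu_1$. Every measurable test is an $L^1(\mu_0+\mu_1)$-limit of tests on finitely many entries, so this mass is at least $3\theta$. Define

$$\omega^0=\mathbb 1[a\in Z]\ \frac{d(\mu_0\wedge\mu_1)}{d\mu_1}(D_{z_a}).$$

This is a $[0,1]$-valued function of $C_a$ with $\mathbb E\,\omega^0\ge3\theta$.

**Step 2: pruning.** For $s=0,1,\dots$, set

$$q^s=\mathbb E[\omega^s\mid D_a],\qquad r^s=\mathbb E[\omega^s\mid C_\emptyset],\qquad \omega^{s+1}=\omega^s\,\mathbb 1[q^s\ge\theta]\,\mathbb 1[r^s\ge\theta].$$

All three sequences decrease. The events $Q_s=\{q^s<\theta\}$ increase, and $\omega^s$ vanishes on $Q_{s-1}$, where $Q_{-1}=\emptyset$. Thus

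$$\sum_s\mathbb E[\omega^s\mathbb 1_{Q_s}]=\sum_s\mathbb E[q^s\mathbb 1_{Q_s\setminus Q_{s-1}}]\le\theta.$$

The same bound holds for the events $\{r^s<\theta\}$. Let $\omega_a=\lim_s\omega^s$, $q_a=\mathbb E[\omega_a\mid D_a]$ and $r=\mathbb E[\omega_a\mid C_\emptyset]$. By bounded convergence,

$$\mathbb E\,\omega_a\ge\theta,\qquad\text{and}\qquad \omega_a>0\ \Rightarrow\ a\in Z,\ \ q_a\ge\theta,\ \ r\ge\theta. \tag{4}$$

The variable $\omega_a$ is a function of $C_a$. Let $\omega_b$ be the same function of $C_b$. By invariance, $r=\mathbb E[\omega_b\mid C_\emptyset]$ as well.

Since $\omega_a\le\omega^0$, the measure $\mathbb E[\omega_a\mathbb 1[D_{z_a}\in\cdot\,]]$ is at most $\mu_0$. It therefore has a density $\rho$ with values in $[0,1]$. Write $\rho_x=\rho(D_x)$. For a finite set $Y$ of fresh clean vertices, write $\rho_Y=\prod_{v\in Y}\rho_v$.

**Step 3: three identities.** For every such $Y$, every fresh clean vertex $x\notin Y$ and every bounded measurable $g$,

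$$\mathbb E[\omega_a\,g(D_{a,Y})]=\mathbb E[q_a\,g(D_{a,Y})], \tag{5}$$
$$\mathbb E[\omega_b\,g(C_{a,Y})]=\mathbb E[r\,g(C_{a,Y})], \tag{6}$$
$$\mathbb E[\omega_b\,g(D_{a,Y,z_b})]=\mathbb E[\rho_x\,g(D_{a,Y,x})]. \tag{7}$$

Each identity asserts that two finite measures are equal. We may therefore assume that $g$ depends on finitely many coordinates.

We use the following substitution fact. Let $I,J$ be disjoint finite sets of fresh elements. Let $\xi$ be a bounded function of $C_I$, and let $G$ be a function of finitely many coordinates of $C_{I\cup J}$. Obtain $G_l$ from $G$ by replacing $J$ with a set $J_l\subseteq T$ of elements of the same kinds, where $J_1,J_2,\dots$ are pairwise disjoint. Then

$$\mathbb E[\xi G_l]\to\mathbb E[\xi G].$$

If $\xi$ depends on finitely many coordinates, swapping $J$ and $J_l$ gives equality for all large $l$. The general case follows by approximating $\xi$ in $L^1$.

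For (5), take $I=\{a\}$ and $J=Y$. After substitution, $g$ becomes a function of $D_a$, and the two sides agree by the definition of $q_a$.

For (6), take $I=\{b\}$ and $J=Y+a$. Then $g$ becomes a function of $C_\emptyset$, and the definition of $r$ applies.

For (7), take $I=\{b,x\}$ and $J=Y+a$. The two occurrences of $g$ become the same function of $D_{z_b}$ and of $D_x$, and the definition of $\rho$ applies. Letting $l\to\infty$ proves all three identities.

**Step 4: factorial growth.** For $|Y|=j$, define

$$\lambda_j=\mathbb E\big[\omega_a\rho_Y\mathbb 1[z_a\text{ yields to }Y]\big],\qquad \kappa_j=\mathbb E\big[\omega_a\rho_Y\mathbb 1[\mathrm{hd}(Y+z_a)=z_a]\big],$$

the latter for $j\ge1$. We have $\lambda_j\le1$, and $\lambda_0\ge\theta$ by (4). For $j\ge1$, identity (7) with the names $a,b$ exchanged gives

$$\kappa_j=\mathbb E\big[\rho_{Y+x}\mathbb 1[\mathrm{hd}(Y+x)=x]\big],\qquad \lambda_j=\mathbb E\big[\rho_{Y+x}\mathbb 1[\mathrm{hd}(Y+x)\in Y]\big].$$

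The elements of $Y+x$ are exchangeable, and $\rho_{Y+x}$ is symmetric in them. Hence $\lambda_j=j\kappa_j$.

For $|Y|=j<k$,

$$\begin{aligned}
\kappa_{j+1}&\ge\mathbb E\big[\omega_a\,\rho_x\,\rho_Y\,\mathbb 1[x\text{ claims }(a,Y)]\big]&&\text{by (R1) and (4)}\\
&=\mathbb E\big[q_a\,\rho_x\,\rho_Y\,\mathbb 1[x\text{ claims }(a,Y)]\big]&&\text{by (5) for }Y+x\\
&=\mathbb E\big[q_a\,\omega_b\,\rho_Y\,\mathbb 1[z_b\text{ claims }(a,Y)]\big]&&\text{by (7)}\\
&\ge\mathbb E\big[q_a\,\omega_b\,\omega_a\,\rho_Y\,\mathbb 1[z_a\text{ yields to }Y]\big]&&\text{by (R2), (4) and }\omega_a\le1\\
&=\mathbb E\big[q_a\,r\,\omega_a\,\rho_Y\,\mathbb 1[z_a\text{ yields to }Y]\big]&&\text{by (6)}\\
&\ge\theta^2\lambda_j&&\text{by (4).}
\end{aligned}$$

Therefore $\lambda_{j+1}\ge(j+1)\theta^2\lambda_j$ for all $j<k$. Using $k!\ge(k/e)^k$, we obtain

$$1\ge\lambda_k\ge k!\,\theta^{2k+1}\ge(9/e)^k\cdot\frac3{\sqrt k}>1,$$

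a contradiction. $\square$

The proof gives no explicit bound on $n$. A suitable pair $(n,\psi)$ can be found by solving the finite linear programs of Step 1 for $n=1,2,\dots$.

### A.2 Proof of Lemma 2

*Proof.* Set $\alpha_0=c_k$. For $1\le j\le k$, define

$$\beta_j=1-(1-\alpha_{j-1})^j,\qquad \alpha_j=\frac{j\beta_j}{1-\beta_j},$$

and put $\alpha_j=\beta_j=0$ for $j>k$. By induction, $\alpha_j\le2^j(j!)^2c_k\le1$ for $j\le k$. Indeed, the bound for $j-1$ gives $\beta_j\le j\alpha_{j-1}\le1/2$, and hence $\alpha_j\le2j^2\alpha_{j-1}$. The inequality $\alpha_j\le1$ also gives $(j+1)\beta_j\le1$.

We can thus define the *standard law* on diagrams as follows. All entries are independent. A claim about $(a,Y)$ holds with probability $\alpha_{|Y|}$. In a set of size $j+1$, each member is the head with probability $\beta_j$. This law is preserved by restriction and renaming.

Draw a diagram on $A$ and $X\sqcup\{z_a:a\in A\}$ from the standard law. For $a\in A$ and $Y\subseteq X$, draw further independent bits $\eta(a,Y)$ with mean $\alpha_{|Y|}$. Put $Z=\{a:\eta(a,\emptyset)=1\}$, so that each source is active with probability $c_k$. Then overwrite the following entries, for all $a,b\in A$ and $Y\subseteq X$.

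- The vertex $z_b$ claims $(a,Y)$ exactly when $\eta(a,Y)=1$.
- For $1\le|Y|\le k$, the head of $Y+z_a$ is $z_a$ if some $x\in Y$ claims $(a,Y-x)$. Otherwise, if $\eta(a,Y)=1$, the head is an independent uniform element of $Y$. In the remaining case there is no head.

Rule (R1) holds by the second item. If an active $a$ has $z_a$ yielding to $Y$ with $|Y|<k$, then $\eta(a,Y)=1$. So (R2) holds by the first item.

No entry on $(A,X)$ is overwritten, so the diagram on $(A-a,X)$ has the standard law. It remains to show that the diagram on $(A-a,X+z_a)$ also has the standard law and is independent of $\eta(a,\emptyset)$.

Its overwritten claims are the bits $\eta(b,Y)$ with $b\ne a$, which have the right means. For an overwritten head with $|Y|=j$, the value is $z_a$ with probability $1-(1-\alpha_{j-1})^j=\beta_j$. It is any given element of $Y$ with probability $(1-\beta_j)\alpha_j/j=\beta_j$.

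This head is determined by $\eta(a,Y)$, its own uniform choice, and the claims of $(a,Y-x)$ by the vertices $x\in Y$. These families of variables are disjoint for distinct $Y$. They do not include $\eta(a,\emptyset)$. Since they concern the omitted source $a$, they are used by no other entry on $(A-a,X+z_a)$. All entries of this diagram are therefore independent of each other and of the event $a\in Z$. $\square$

### A.3 Proof of Theorem 3

*Proof.* We treat both losses together. If $pq\in E_i$, then no predictor has loss zero at position $i$ for both $p$ and $q$.

**Lower bound.** Take a conflict graph of order $n\ge2m$ with node set $V$ and average degree at least $\gamma n$. Choose a uniform node $p$, and let $P$ be uniform on the $n$ positions of its sample. The training positions avoid a given $i$ with probability $(1-1/n)^m\ge1/2$. In that event, the two ends of each edge of $E_i$ give the learner the same input, so it errs at position $i$ for at least one of them. Since $E_i$ is a matching, the expected loss is at least

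$$\frac{1}{2n|V|}\sum_i|E_i|\ge\frac\gamma4.$$

**Upper bound.** Let $n=m+1$, which exceeds the dimension at scale $\gamma$. Take a finite set $W$ of pairs $(u,S)$, where $u\in\mathcal U$ and $S$ is a $u$-realizable sample of size $n$. Enlarge $W$ so that it is closed under reordering samples. A *rule* assigns a predictor to each *context* $(i,S_{-i})$.

Give the members of $W$ positive integer multiplicities, obtaining a node set $V$. Among the nodes with a given context, join those that satisfy the edge condition of Definition 5. This graph is bipartite, with sides given by the label at position $i$. By Kőnig's theorem, it has a vertex cover and a matching of equal size.

A single predictor has loss zero at position $i$ for all nodes outside the cover. For the adversarial loss, label each $u_p(x_i^p)$ by $y_i^p$. For the abstention loss, label each $x_i^p$ by $y_i^p$ and abstain elsewhere.

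The matchings of all contexts together form a conflict graph of order $n$, so they have fewer than $\gamma n|V|/2$ edges. The resulting rule therefore errs on at most $\gamma n/2$ positions on average over $V$. Since the multiplicities were arbitrary, the minimax theorem gives a random rule with at most $\gamma n/2$ expected errors on each member of $W$.

Turn this rule into a randomized learner by shuffling the training sample and choosing the missing position $i$ uniformly. As $W$ is closed under reordering, the same bound holds for its expected number of leave-one-out errors.

Now predict a label if the randomized learner outputs it with probability greater than $1/2$, and output $\star$ otherwise. For either loss, this predictor has loss one only where the randomized learner has loss one with probability at least $1/2$. It thus makes at most $\gamma n$ leave-one-out errors on each member of $W$.

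Finally, the learners for sample size $m$ form a compact product of copies of $\{0,1,\star\}$. Having loss zero at a given position is a closed condition. Hence making at most $\gamma n$ leave-one-out errors on a given $(u,S)$ is also closed. Any finitely many of these conditions can be met together, so some learner meets all of them. Its expected loss is at most $\gamma$. $\square$
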